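# A converse theorem for basic Lyapunov functions: robust global stability of Lipschitz hyperbolic systems in the $L^2$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a 1-d semilinear hyperbolic system of $n$ equations with nonvanishing speeds, a local Lipschitz source term and Lipschitz boundary conditions. A basic Lyapunov function is a functional $\sum_i\int V_i(x,u_i)\,dx$ satisfying a pointwise interior condition and a boundary condition. We prove that such a function exists if and only if the global $L^2$ stability of the system persists under a class of small nonlocal perturbations. These consist of state-dependent variations of the speeds, state-dependent displacements of the points at which the components interact, and an additional source of small gain. The same theorem gives the exact threshold for the gain of the additional source, and a characterization of Input-to-State Stability under these perturbations. For linear systems the function can be taken quadratic, and the classical matrix conditions remain necessary when a bounded linear state feedback, such as backstepping, is added.

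**Keywords:** hyperbolic systems; converse Lyapunov theorem; global exponential stability; nonlocal; quasilinear; Input-to-State Stability.

## 1. Introduction

Canals, pipelines, transmission lines and roads are described by hyperbolic systems on an interval, and they are usually controlled from the two ends. Three families of tools are available to study their stability. Spectral and time-delay methods give exact criteria for linear systems [15, 17, 2]. Backstepping stabilizes systems with large source terms, using the whole state [9]. Basic Lyapunov functions, which are weighted sums of the energies of the components, reduce the question to an interior inequality and a boundary inequality [4, 7]. They are easy to check and they apply to nonlinear systems.

With the last method, Hayat [14] obtained global exponential stability and Input-to-State Stability (ISS) in $L^2$ for semilinear systems with Lipschitz, possibly nonlocal, sources. He left two questions: whether conditions of this type are optimal, and what happens for quasilinear systems with Lipschitz nonlocal speeds. Nonlocal speeds had been treated for scalar equations in [10, 12]. Sufficient conditions for the global stability of scalar conservation laws coupled at the boundary were recently given in [5].

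Behind the first question lies a more general one: *which property of the dynamics does a basic Lyapunov function express?* It is not stability alone, since a stable linear $2\times2$ system may have no basic quadratic Lyapunov function [4, Section 5.6]. For such systems, [3] reduces the existence of the function to a Riccati equation. A dynamical interpretation is known for linear systems without source term and with $n\le5$. There the boundary condition is equivalent to stability under small constant changes of the speeds, and this equivalence fails for $n\ge6$ [7]. Abstract converse theorems such as [1] cover nonlinear systems, but do not produce basic functionals.

In this paper we answer the question for every $n$, with a nonlinear local source term and nonlinear boundary conditions, both Lipschitz. We allow the density of each component to be nonquadratic. We show that a basic Lyapunov function exists exactly when all the nearby quasilinear nonlocal systems, in the sense of Definition 2.1, are globally stable. When a stable system has no such function, an arbitrarily small perturbation of this class creates a periodic solution. To our knowledge this is the first converse theorem for the interior condition of general systems, even linear ones. It also characterizes robust ISS, and it shows that bounded linear state feedback cannot robustly stabilize a linear system for which the interior condition has no solution.

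Several ideas come from elsewhere. In finite-dimensional linear robust control, diagonal scalings are exact for time-varying uncertainties [22, 18, 19]. Coron and Nguyen [8] exploited the fact that variable delays do not commute. Our duality argument is modelled on Rockafellar's construction of potentials from cycle inequalities [21] and on convex duality in optimal control [23]. Lemma 5.1 is inspired by the $\bar f$-matching of ergodic theory [11, 20], and we prove it directly.

Section 2 contains the statements. Sufficiency is proved in Section 3, necessity in Sections 4 and 5, and the linear results in Section 6. Section 7 gives examples. The Appendix deals with the existence of solutions.

## 2. Statement of the problem and main results

Let $H=L^2((0,L);\mathbb R^n)$, with norm $\|\cdot\|$. The *nominal system* is

$$\partial_tu+\Lambda(x)\partial_xu+B(u(t,x),x)=0,\tag{1}$$

$$u_{\rm in}(t)=G(u_{\rm out}(t)).\tag{2}$$

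Here $\Lambda=\operatorname{diag}(\Lambda_i)\in C^1([0,L])$ and the $\Lambda_i$ do not vanish. We set $(x_i^-,x_i^+)=(0,L)$ if $\Lambda_i>0$ and $(x_i^-,x_i^+)=(L,0)$ otherwise. The incoming and outgoing vectors are $u_{\rm in}=(u_i(t,x_i^-))_i$ and $u_{\rm out}=(u_i(t,x_i^+))_i$. Throughout, $G$ is Lipschitz, $G(0)=0$, $B(0,x)=0$, and

$$|B(z,x)-B(z',x)|\le C_B|z-z'|,\qquad |B(z,x)-B(z,x')|\le\varpi(|x-x'|)\,|z|,\tag{3}$$

where $\varpi$ is a modulus of continuity. No smallness is assumed.

We compare (1) with quasilinear nonlocal systems

$$\partial_tu+\tilde\Lambda(u(t,\cdot))\,\partial_xu+\tilde B(u(t,\cdot))=0,\tag{4}$$

with the same boundary condition (2). From now on $0<\varepsilon\le\frac12\min(1,\min_{i,x}|\Lambda_i|)$.

Let $\Sigma_\varepsilon$ be the set of $\sigma=(\sigma_1,\dots,\sigma_n)$, where each $\sigma_i$ is a Lipschitz bijection of $[0,L]$ with $|\sigma_i'-1|\le\varepsilon$. For $v\in H$, define $v^\sigma$ and $B_\sigma(v)\in H$ by

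$$v^\sigma(x)=\big(v_j(\sigma_j(x))\big)_j,\qquad B_\sigma(v)_i(\sigma_i(x))=B_i(v^\sigma(x),x).$$

Thus $B_\sigma$ is the same interaction as $B$, taking place between slightly displaced points. The maps $B_\sigma:H\to H$ are Lipschitz, uniformly in $\sigma$.

**Definition 2.1 (Perturbed systems).** Let $C\ge0$. System (4) belongs to $\mathcal S(C,\varepsilon)$ if $\tilde\Lambda:H\to C^1([0,L])$ and $\tilde B:H\to H$ are Lipschitz, and for every $v\in H$:

1. $\tilde\Lambda(v)$ is diagonal, and the entries of $\tilde\Lambda(v)-\Lambda$ and their derivatives are bounded by $\varepsilon$;
2. $\tilde B(v)=b+g$, where $b$ is a convex combination of elements $B_\sigma(v)$ with $\sigma\in\Sigma_\varepsilon$, and $\|g\|\le(C+\varepsilon)\|v\|$.

The term $g$ is an arbitrary nonlocal source. Its size is measured by its gain $\|g\|/\|v\|$, which is the quantity used in the estimates of [14]. The Lipschitz constants of $\tilde\Lambda$ and $\tilde B$ are not restricted.

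**Theorem 2.1 (Existence).** *For every system of $\mathcal S(C,\varepsilon)$ and every $u_0\in H$, problem (4), (2) has a solution $u\in C^0([0,\infty);H)$ with $u(0)=u_0$. It is unique if $\tilde\Lambda$ does not depend on the state.*

The notion of solution and the proof are in the Appendix. All stability statements below concern every solution.

We consider functionals

$$\mathcal V(u)=\int_0^L\sum_{i=1}^nV_i(x,u_i(x))\,dx,\qquad V_i\in C^1([0,L]\times\mathbb R).$$

We call $\mathcal V$ *regular* if $V_i(x,s)/s^2$, $\partial_xV_i(x,s)/s^2$ and $\partial_sV_i(x,s)/s$ are bounded for $s\neq0$, and continuous in $x$ uniformly in $(x,s)$. We write $\nabla V(x,z)=(\partial_sV_i(x,z_i))_i$.

**Definition 2.2 (Basic Lyapunov function).** A regular $\mathcal V$ is a *basic Lyapunov function with margin $C$* if there is $\kappa>0$ such that $V_i(x,s)\ge\kappa s^2$ and:

1. (Interior condition) for all $x\in[0,L]$ and $z\in\mathbb R^n$,
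$$\sum_i\partial_x(\Lambda_iV_i)(x,z_i)-\nabla V\cdot B(z,x)+C\Big(\tfrac14|\nabla V|^2+|z|^2\Big)\le-\kappa|z|^2;\tag{5}$$
2. (Boundary condition) for all $y\in\mathbb R^n$,
$$\sum_i|\Lambda_i(x_i^-)|V_i(x_i^-,G_i(y))-\sum_i|\Lambda_i(x_i^+)|V_i(x_i^+,y_i)\le-\kappa|y|^2.\tag{6}$$

The best margin will be expressed through finite families of profiles whose components may change partners along the interval.

**Definition 2.3 (Ensembles).** An *ensemble* consists of a finite nonempty set $\Omega$ and, for each $i$:

- continuous piecewise affine functions $Z_i(\cdot,\omega):[0,L]\to\mathbb R$, for $\omega\in\Omega$;
- a piecewise constant map $\pi_i$ from $[0,L]$ to the permutation group $\operatorname{Sym}(\Omega)$;
- a permutation $\beta_i\in\operatorname{Sym}(\Omega)$.

Its state $Y$, its residual $R$ (defined away from the breakpoints) and its boundary defect $e$ are

$$Y_i(x,\omega)=Z_i(x,\pi_i(x)\omega),\qquad R=\Lambda\partial_xY+B(Y,x),$$

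$$e_i(\omega)=Z_i(x_i^-,\omega)-G_i\big((Z_j(x_j^+,\beta_j\omega))_j\big).$$

With $L^2$ norms taken for the uniform probability on $\Omega$, we set

$$C^*=\inf\{\|R\|/\|Y\|:\ \text{ensembles with }e=0,\ Y\ne0\}\in[0,\infty).$$

Our main result is the following.

**Theorem 2.2.** *Under the assumptions above, for every $C\ge0$ the following are equivalent.*

*(a) There is a basic Lyapunov function with margin $C$.*

*(b) There are $\varepsilon,\gamma,c>0$ such that every solution of every system of $\mathcal S(C,\varepsilon)$ satisfies $\|u(t)\|\le ce^{-\gamma t}\|u(0)\|$.*

*(c) There is $\varepsilon>0$ such that every solution of every system of $\mathcal S(C,\varepsilon)$ tends to $0$ in $H$.*

*(d) All solutions of (1)–(2) tend to $0$ in $H$, and for some $\varepsilon>0$ no system of $\mathcal S(C,\varepsilon)$ has a nonzero time-periodic solution.*

*(e) All solutions of (1)–(2) tend to $0$ in $H$, and $C<C^*$.*

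**Remark 2.1 (Diagonal case).** If each $B_i$ depends only on $(z_i,x)$, for instance if $B=0$, then $\|B_\sigma(v)-B(v,\cdot)\|\le\varpi(\varepsilon L)\|v\|$. The theorem then holds with no displacement in Definition 2.1.

**Theorem 2.3 (Linear case).** *Let $B(z,x)=M(x)z$ with $M$ continuous, and $G(y)=Ky$. Then (a)–(e) hold if and only if there is $Q=\operatorname{diag}(q_i)\in C^1([0,L])$, with $q_i>0$, such that the matrices*

$$-(Q\Lambda)'+QM+M^\top Q-C(Q^2+I),\qquad x\in[0,L],\tag{7}$$

$$\operatorname{diag}\big((q_i|\Lambda_i|)(x_i^+)\big)-K^\top\operatorname{diag}\big((q_i|\Lambda_i|)(x_i^-)\big)K\tag{8}$$

*are positive definite.*

For $C=0$ these are the classical conditions of [4, Proposition 5.1] and [14]. Requiring (8) to be only semidefinite gives an equivalent criterion, since one can slightly increase each $q_i$ near $x_i^+$.

One might hope to avoid these conditions by measuring the whole state and using

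$$u_{\rm in}(t)=Ku_{\rm out}(t)+Fu(t,\cdot),\qquad F:H\to\mathbb R^n\text{ bounded and linear}.\tag{9}$$

The linear backstepping laws of [9] have this form.

**Theorem 2.4 (State feedback).** *Let $B(z,x)=M(x)z$ with $M$ continuous. Assume that (1), (9) is exponentially stable in $H$, and that for some $\varepsilon>0$ no system of $\mathcal S(C,\varepsilon)$ has a nonzero periodic solution satisfying (9). Then (7) and (8) are positive definite for some positive diagonal $Q\in C^1([0,L])$. In particular (b) already holds with $F=0$.*

### 2.1. Input-to-State Stability

With disturbances $d_1\in L^2_{\rm loc}([0,\infty);H)$ and $d_2\in L^2_{\rm loc}([0,\infty);\mathbb R^n)$, the system becomes

$$\partial_tu+\tilde\Lambda(u)\partial_xu+\tilde B(u)+d_1=0,\qquad u_{\rm in}=G(u_{\rm out})+d_2.\tag{10}$$

**Theorem 2.5.** *Conditions (a)–(e) of Theorem 2.2 hold if and only if there are $\varepsilon,\gamma,c>0$ such that, for every system of $\mathcal S(C,\varepsilon)$ and all disturbances, every solution of (10) satisfies*

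$$\|u(t)\|^2\le ce^{-2\gamma t}\|u(0)\|^2+c\int_0^te^{-2\gamma(t-\tau)}\big(\|d_1(\tau)\|^2+|d_2(\tau)|^2\big)\,d\tau.\tag{11}$$

## 3. Exponential stability and ISS in the $L^2$ norm

The following estimate does not require the $V_i$ to be positive. This will matter later.

**Lemma 3.1.** *Let $\mathcal V$ be regular and satisfy (5)–(6). There are $\varepsilon,c>0$ such that, along every solution of (10) with a system of $\mathcal S(C,\varepsilon)$,*

$$\frac{d}{dt}\mathcal V(u)\le-\frac\kappa2\|u\|^2+c\big(\|d_1\|^2+|d_2|^2\big)\quad\text{for a.e. }t.\tag{12}$$

*Proof.* For $v,b\in H$, set

$$\mathcal I(v,b)=\sum_i\int_0^L\Big[\partial_x(\Lambda_iV_i)-b_i\,\partial_sV_i+C\big(\tfrac14|\partial_sV_i|^2+v_i^2\big)\Big]dx,$$

where $V_i$ and its partial derivatives are evaluated at $(x,v_i(x))$. Take $b=B_\sigma(v)$ and substitute $\sigma_i(x)$ for $x$ in the $i$-th integral. We have $|\sigma_i'-1|\le\varepsilon$ and $|\sigma_i(x)-x|\le\varepsilon L$. By regularity, the result differs by $o(1)\|v\|^2$ from the integral of the left side of (5) at $z=v^\sigma(x)$, where $o(1)\to0$ with $\varepsilon$. Hence

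$$\mathcal I(v,b)\le-(\kappa-o(1))\|v\|^2.$$

As $\mathcal I$ is affine in $b$, this also holds for convex combinations of the $B_\sigma(v)$.

Now let $\lambda=\tilde\Lambda(u(t))$ and $\tilde B(u(t))=b+g$. By the chain rule (A.2),

$$\frac{d\mathcal V}{dt}=-\sum_i[\lambda_iV_i]_0^L+\int_0^L\Big(\sum_i\partial_x(\lambda_iV_i)-\nabla V\cdot(b+g+d_1)\Big)dx.$$

We have $\|\nabla V\|\|g\|\le(C+\varepsilon)(\frac14\|\nabla V\|^2+\|u\|^2)$. So the integral is at most $\mathcal I(u,b)+O(\varepsilon)\|u\|^2+c\|u\|\|d_1\|$. By (6) and regularity, the boundary term is at most

$$-(\kappa-O(\varepsilon))|u_{\rm out}|^2+c(|u_{\rm out}|+|d_2|)|d_2|.$$

Young's inequality gives (12) for small $\varepsilon$. ∎

Under (a), $\mathcal V(u)$ is equivalent to $\|u\|^2$, and Gronwall's lemma gives (11). The implications (11) ⇒ (b) ⇒ (c) ⇒ (d) are immediate. To prove Theorems 2.2 and 2.5, it remains to show (e) ⇒ (a) and (d) ⇒ (e).

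## 4. Construction of the Lyapunov function

**Proposition 4.1.** *If $C<C^*$, there is a regular $\mathcal V$, not necessarily positive, which satisfies (5)–(6).*

*Proof.* Fix $C<C_0<C_1<C_2<C^*$. Let $\chi_i$ be the affine function equal to $1$ at $x_i^-$ and to $0$ at $x_i^+$.

**Step 1: ensembles with a defect.** We claim that there are $\mu,\kappa_0>0$ such that every ensemble satisfies

$$\|R\|^2-C_1^2\|Y\|^2+\mu\|e\|^2-\kappa_0\big(\|Z(0,\cdot)\|^2+\|Z(L,\cdot)\|^2\big)\ge0.\tag{13}$$

Replacing $Z_i$ by $Z_i-\chi_ie_i$ cancels the defect, and changes $Y$ and $R$ by at most $c\|e\|$ in norm. Here and below $c$ does not depend on the ensemble. Thus $C^*\|Y\|\le\|R\|+c\|e\|$, and there are $\mu,\mu'>0$ such that

$$C_2^2\|Y\|^2\le(1-\mu')\|R\|^2+\mu\|e\|^2.$$

Moreover $\|Z\|=\|Y\|$ and $\|\partial_xZ\|=\|\partial_xY\|$. The trace inequality therefore bounds the last bracket of (13) by $c(\|Y\|^2+\|R\|^2)$. This proves (13) for small $\kappa_0$.

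**Step 2: a potential.** Let $E$ be the real vector space with basis the symbols $[i,x,s]$, for $1\le i\le n$, $x\in[0,L]$ and $s\ne0$. Put $[i,x,0]=0$, and $[x,z]=\sum_i[i,x,z_i]$ for $z\in\mathbb R^n$. We define two kinds of *moves*, each with an increment in $E$ and a cost.

- A *segment* is an affine map $z:[a,b]\to\mathbb R^n$ with $0\le a<b\le L$. Its increment is $[b,z(b)]-[a,z(a)]$, and its cost is
$$\int_a^b\big(|\Lambda z'+B(z,x)|^2-C_1^2|z|^2\big)dx.$$
- A *return* is a pair $(p,q)\in\mathbb R^n\times\mathbb R^n$, seen as values at $0$ and $L$. Let $y^-$ and $y^+$ be the corresponding incoming and outgoing vectors. Its increment is $[0,p]-[L,q]$, and its cost is
$$\mu|y^--G(y^+)|^2-\kappa_0(|p|^2+|q|^2).$$

We claim that *a finite nonnegative combination of moves with zero total increment has nonnegative total cost.*

For a given finite set of moves, the admissible weights form a polyhedral cone defined with integer coefficients. Rational points are dense in it, so we may assume that the weights are integers, and repeat the moves accordingly. Cut all the segments along a common subdivision of $[0,L]$. Add zero segments and zero returns until each cell carries $N$ segments and there are $N$ returns. These operations change neither the total increment nor the total cost. Index the segments of each cell, and the returns, by $\Omega=\{1,\dots,N\}$. The segments define a function $Y(x,\omega)$.

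Fix $i$. Since the total increment vanishes, at each interior node the lists of left and right values of $Y_i$ coincide up to order. This is clear for the nonzero values, and follows for the value $0$ by counting. In the same way, the values at $0$ and at $L$ are, up to order, the $p_i$ and the $q_i$ of the returns.

We can therefore glue the $i$-th components into $N$ continuous functions $Z_i(\cdot,\omega)$. We label them so that $Z_i(x_i^-,\omega)$ is the $i$-th incoming value of the return $\omega$. We choose $\beta_i$ so that $Z_i(x_i^+,\beta_i\omega)$ is its $i$-th outgoing value. This is an ensemble with state $Y$, and the total cost is $N$ times the left side of (13). The claim follows.

For $f\in E$, let $\mathfrak p(f)$ be the infimum of the costs of the finite nonnegative combinations with increment $f$. Using one return and at most one constant segment, with only the $i$-th component nonzero, we get $\mathfrak p(\pm[i,x,s])\le cs^2$. So $\mathfrak p<+\infty$. The claim, applied to a representation of $f$ added to a fixed representation of $-f$, gives $\mathfrak p(f)>-\infty$.

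Thus $\mathfrak p$ is a finite sublinear functional. By the Hahn–Banach theorem it dominates a linear form. Let $W_i(x,s)$ be the value of this form at $[i,x,s]$, and let $W(x,z)=\sum_iW_i(x,z_i)$. Then $|W_i(x,s)|\le cs^2$, and

$$W(b,z(b))-W(a,z(a))\le\operatorname{cost}(z),\qquad W(0,p)-W(L,q)\le\operatorname{cost}(p,q)\tag{14}$$

for all moves. Constant segments show that, for some $c_1$,

$$x\mapsto W_i(x,s)-c_1s^2x\quad\text{is nonincreasing}.\tag{15}$$

**Step 3: regularization.** For small $\eta>0$, $r\in[0,\eta L]$ and $\nu\in[0,\eta]$, put

$$W^{r,\nu}(x,z)=W((1-\eta)x+r,e^\nu z).$$

Apply (14) to the image of a segment under this change of variables. By (3), the integrand of the cost changes by $o(1)(|z|^2+|z'|^2)$ as $\eta\to0$. Also $|z'|\le c(|\Lambda z'+B|+|z|)$. For small $\eta$ there is therefore $m>0$ such that

$$W^{r,\nu}(b,z(b))-W^{r,\nu}(a,z(a))\le m\int_a^b\big(|\Lambda z'+B(z,x)|^2-C_0^2|z|^2\big)dx.\tag{16}$$

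If $y^-=G(y^+)$, then $|e^\nu y^--G(e^\nu y^+)|=O(\eta)|y^+|$. In that case (14) and (15) give, for small $\eta$,

$$W^{r,\nu}(0,p)-W^{r,\nu}(L,q)\le-\tfrac{\kappa_0}2(|p|^2+|q|^2).\tag{17}$$

Fix such an $\eta$. Take smooth probability densities $\rho_1$ and $\rho_2$, compactly supported in $(0,\eta L)$ and $(0,\eta)$. By (15) we may define

$$\bar W_i(x,s)=\int W_i((1-\eta)x+r,s)\rho_1(r)\,dr.$$

This function is smooth in $x$, each of its $x$-derivatives is $O(s^2)$, and $\bar W$ satisfies (16). Apply (16) to a segment of length $|s-s'|$ near $x$, whose $i$-th component goes from $s$ to $s'$ and whose other components vanish. We obtain $\bar W_i(x,s')-\bar W_i(x,s)\le c|s-s'|$ locally. So $\bar W_i$ is locally Lipschitz, and $\partial_x\bar W_i$ is continuous as a locally uniform limit of difference quotients.

Now set

$$\hat W_i(x,s)=\int\bar W_i(x,e^\nu s)\rho_2(\nu)\,d\nu,\qquad V_i=\frac{\hat W_i}{mC_0\Lambda_i}.$$

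Since $s\,\partial_s\hat W_i=-\int\bar W_i(x,e^\nu s)\rho_2'(\nu)\,d\nu$, the functional $\mathcal V$ is regular. By averaging, $\hat W$ satisfies (16) and (17). The latter gives (6).

Divide (16) by $b-a$ and let the segment shrink to a point $(x,z)$, with slope $z'=-\Lambda^{-1}(B(z,x)+g)$. For every $g\in\mathbb R^n$ we get

$$\sum_i\partial_x(\Lambda_iV_i)-\nabla V\cdot(B+g)\le\frac{|g|^2}{C_0}-C_0|z|^2.$$

The choice $g=-\frac{C_0}2\nabla V$ gives (5) for any $\kappa\le C_0-C$. ∎

*Proof of (e) ⇒ (a).* Let $\mathcal V$ be given by Proposition 4.1. By Lemma 3.1 it is nonincreasing along the solutions of (1)–(2), and these tend to $0$. Hence $\mathcal V\ge0$ on $H$. Testing on functions with a single nonzero component, constant on a short interval and zero elsewhere, gives $V_i\ge0$. Adding $\delta s^2$ to each $V_i$ changes the left sides of (5) and (6) by $O(\delta)|z|^2$ and $O(\delta)|y|^2$. For small $\delta>0$ we obtain a basic Lyapunov function. ∎

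## 5. Construction of periodic solutions

We now turn an ensemble into a solution. The label $\omega$ will be a rapidly oscillating signal carried by the characteristics. The permutations have to be produced by nearly isometric deformations of this signal. Since the components have different speeds, they carry it with different wavelengths and orientations, and the deformations must compensate for this too.

### 5.1. A signal that matches its permuted and dilated copies

**Lemma 5.1.** *Let $\Omega$ be finite, $\eta\in(0,\frac12)$ and $\varrho\ge1$. There is a $1$-periodic step function $w:\mathbb R\to\Omega$ with the following property. For all $\pi\in\operatorname{Sym}(\Omega)$, $a\in\mathbb R$ and $\varrho^{-1}\le|r|\le\varrho$, there is a smooth bijection $\psi$ of $[0,1]$, equal to the identity near $0$ and $1$, such that $|\psi'-1|\le\eta$ and*

$$\operatorname{meas}\{y\in[0,1]:\ \pi w(a+r\psi(y))\ne w(y)\}\le\eta.\tag{18}$$

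*Moreover, $w$ takes each value with frequency $|\Omega|^{-1}+O(\eta)$.*

*Proof.* Let $\vartheta=\eta^2/100$. A *warp* of an interval is a Lipschitz bijection of it with $|\psi'-1|\le\vartheta$. For periodic step functions $v,v':\mathbb R\to\Omega$, define

$$D_N(v,v')=\sup_{a,a'\in\mathbb R}\ \inf_\psi\ \frac1N\operatorname{meas}\{y\in[0,N]:\ v(a+y)\ne v'(a'+\psi(y))\},$$

where $\psi$ ranges over the warps of $[0,N]$. Let $D=\limsup_{N\to\infty}D_N\le1$.

Given $h>0$, a warp of a long interval can be equal to $y+h$ outside two end intervals of length $h/\vartheta$. Hence $D(v,v)=0$. The group

$$\Gamma=\operatorname{Sym}(\Omega)\times\{\pm(1+\vartheta)^k:\ k\in\mathbb Z\}$$

acts by $((\pi,r)v)(y)=\pi v(ry)$. A change of variable gives $D(\gamma v,\gamma v')=D(v,v')$ for $\gamma\in\Gamma$.

*An averaging inequality.* Let $S=\operatorname{Sym}(\Omega)\times\{\pm1,\pm(1+\vartheta)\}$. Let $\mathbf g:\mathbb R\to S$ be $1$-periodic and take each value on one subinterval of $[0,1)$ of length $1/|S|$. Given $v$, let $v_\ell$ be the $\ell$-periodic function equal to $(\mathbf g(y/\ell)v)(y)$ on $[0,\ell)$. We claim that for $\gamma=(\pi,r)\in\Gamma$,

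$$\limsup_{\ell\to\infty}D(v_\ell,\gamma v_\ell)\le\bar D:=\frac1{|S|^2}\sum_{g,g'\in S}D(v,g^{-1}\gamma g'v).\tag{19}$$

Fix $\zeta>0$. Choose $N_0$ such that $D_N(gv,\gamma g'v)<D(gv,\gamma g'v)+\zeta$ for all $N\ge N_0$ and $g,g'\in S$. Given $a,a'$ and a shift $h$, set

$$g(y)=\mathbf g\Big(\frac{a+y}\ell\Big),\qquad g'(y)=\mathbf g\Big(\frac{r(a'+y+h)}\ell\Big).$$

On an interval where both are constant, $v_\ell(a+\cdot)$ is a translate of $gv$, and $(\gamma v_\ell)(a'+h+\cdot)$ is a translate of $\gamma g'v$. The mean over $h\in[0,\ell/|r|]$ of

$$\int_0^ND(g(y)v,\gamma g'(y)v)\,dy$$

is $N\bar D+O(\ell)$. Choose $h$ for which the integral does not exceed its mean.

Create the shift $h$ on two end intervals of length $O(\ell/\vartheta)$. The rest of $[0,N]$ splits into $O(N/\ell)$ intervals on which $g$ and $g'$ are constant. On those of length at least $N_0$, compose the shift with a warp given by the choice of $N_0$. On the others use the shift alone. The resulting warp of $[0,N]$ has a mismatch of measure at most

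$$N(\bar D+\zeta)+O(NN_0/\ell)+O(\ell/\vartheta).$$

Divide by $N$. Letting $N\to\infty$, then $\ell\to\infty$, then $\zeta\to0$ proves (19).

*Iteration.* Consider the Markov chain $\gamma_{k+1}=g_k^{-1}\gamma_kg_k'$, where the $g_k$ and $g_k'$ are independent and uniform in $S$. The exponent of $1+\vartheta$ performs a lazy symmetric simple random walk on $\mathbb Z$, which visits $0$ infinitely often. The permutation and the sign at times $k\ge1$ are uniform, independent from one time to another, and independent of this walk. So the chain almost surely reaches the identity.

Let $P_k(\gamma)$ be the probability that, starting from $\gamma$, it avoids the identity at times $0,\dots,k$. Then $P_k(\gamma)\to0$. For every $k$, every finite $\Gamma_0\subset\Gamma$ and every $\zeta>0$, there is $v$ such that

$$D(v,\gamma v)\le P_k(\gamma)+\zeta\qquad(\gamma\in\Gamma_0).$$

For $k=0$ this follows from $D\le1$ and $D(v,v)=0$. To pass from $k$ to $k+1$, apply the statement to $S^{-1}\Gamma_0S$ and $\zeta/2$. Then use (19) if $\gamma$ is not the identity, and $D(v_\ell,v_\ell)=0$ otherwise.

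*Conclusion.* Take $\Gamma_0=\{(\pi,r_0)\in\Gamma:(2\varrho)^{-1}\le|r_0|\le\varrho\}$. Choose $v$, and a large multiple $N$ of its period, such that $D_N(v,\gamma v)<\vartheta$ on $\Gamma_0$. Put $w(y)=v(Ny)$.

Given $\pi,a,r$, write $r=r_1r_0$ with $1\le r_1<1+\vartheta$ and $(\pi,r_0)\in\Gamma_0$. There is a warp $\psi_0$ of $[0,1]$ with $\pi w(a+r_0\psi_0(y))=w(y)$ outside a set of measure $\vartheta$. Let $\psi_1=\psi_0/r_1$ on $[0,1-\eta/2]$, and extend it affinely so that $\psi_1(1)=1$. Then $|\psi_1'-1|\le4\vartheta/\eta<\eta/2$, and the mismatch in (18) is at most $\vartheta+\eta/2<\eta$.

Finally, approximate $\psi_1$ uniformly by a smooth $\psi$ as in the statement. Since $w$ is a step function, the mismatch changes arbitrarily little. The case $r=1$, $a=0$ of (18) shows that the frequencies of any two values differ by $O(\eta)$. ∎

### 5.2. From an ensemble to a solution

**Proposition 5.2.** *If $C^*<C+\varepsilon$, some system of $\mathcal S(C,\varepsilon)$ has a nonzero time-periodic solution which is Lipschitz in $(t,x)$. The speeds of this system have the form $a_i(u)\Lambda_i(x)$, with $a_i:H\to\mathbb R$.*

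This proves (d) ⇒ (e), and so completes the proofs of Theorems 2.2 and 2.5.

*Proof.* Fix an ensemble with $e=0$ and $\|R\|<(C+\varepsilon)\|Y\|$. We use two small parameters $\eta$ and $\delta$. Constants may depend on the ensemble but not on $\eta,\delta,t$. The symbol $o(1)$ denotes a quantity which tends to $0$ with $\eta+\delta$, uniformly in $t$. Let $w$ be given by Lemma 5.1 with $\varrho=2\max_{i,x}\max(|\Lambda_i|,|\Lambda_i|^{-1})$.

**Step 1: the speeds.** Choose $c_i$ with $|c_i-1|\le\eta$ such that the numbers $T_i$ below are rational:

$$\theta_i(x)=c_i\int_{x_i^-}^x\frac{dy}{\Lambda_i(y)},\qquad T_i=\theta_i(x_i^+)>0.$$

Take $\delta$ such that every $T_i/\delta$ is an integer, and let $P\ge1$ be a common multiple of the numbers $|\Omega|!\,T_i$. The functions

$$w_i(s)=\beta_i^{-\lfloor s/T_i\rfloor}w(s/\delta)$$

are $P$-periodic and satisfy $w_i(s-T_i)=\beta_iw_i(s)$.

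On each cell $[k\delta,(k+1)\delta)$, the function $w_i$ is a permuted copy of $w(\cdot/\delta)$. Apply Lemma 5.1 with $r=1$ and $a=0$ on each cell, always using the same $\psi$ for the same permutation. We obtain a smooth $A_i:\mathbb R\to\mathbb R$ such that $|A_i'-1|\le\eta$, $A_i(t+P)=A_i(t)+P$, and

$$w_i(A_i(t))=w(t/\delta)\quad\text{outside a fraction $\eta$ of each cell}.\tag{20}$$

Set

$$a_i(t)=A_i'(t)/c_i,\qquad \xi_i(t,x)=A_i(t)-\theta_i(x),\qquad(\mathcal Tu)_i=\partial_tu_i+a_i(t)\Lambda_i\partial_xu_i.$$

Then $a_i=1+O(\eta)$, and $\xi_i$ is constant along the $i$-th characteristics of $\mathcal T$. Our first approximation is

$$u_i^0(t,x)=Z_i\big(x,w_i(\xi_i(t,x))\big).$$

Suppose that (20) holds at time $t$ for every $i$, and let $\omega=w(t/\delta)$. The incoming values of $u^0$ are then $Z_i(x_i^-,\omega)$, and its outgoing values are $Z_i(x_i^+,\beta_i\omega)$. Since $e=0$, condition (2) holds at that time. With $|f|_*=\sup_t\|f\|_{L^2(t,t+1)}$, we get

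$$|u^0_{\rm in}-G(u^0_{\rm out})|_*=o(1).\tag{21}$$

**Step 2: the displacements.** Fix $t$ and cut $[0,L]$ into blocks $[k\delta,(k+1)\delta]$. Discard the last incomplete block, the blocks containing a breakpoint of the ensemble, and those on which some $\xi_i(t,\cdot)$ meets $T_i\mathbb Z$. This removes $O(1)$ blocks, on which we set $\sigma_i(x)=x$.

On a remaining block, $\pi_i$ is constant and $w_i(\xi_i)=\beta_i^{-j}w(\xi_i/\delta)$ for a fixed $j$. The function $\xi_i(t,\cdot)/\delta$ goes monotonically from some $a$ to $a+r$, where $-r$ is the mean of $\theta_i'$ on the block. Thus $\varrho^{-1}\le|r|\le\varrho$. Let $\psi$ be given by Lemma 5.1 for $a$, $r$ and $\pi=\pi_i^{-1}\beta_i^{-j}$. Define a bijection $\sigma_i$ of the block by

$$\xi_i(t,\sigma_i(x))/\delta=a+r\psi(x/\delta-k).$$

Its derivative is $-r\psi'/\theta_i'(\sigma_i)=1+o(1)$. Hence $\sigma\in\Sigma_\varepsilon$ when $\eta$ and $\delta$ are small.

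Outside a set of $x$ of measure $o(1)$, we now have $w_i(\xi_i(t,\sigma_i(x)))=\pi_i(x)w(x/\delta)$ for all $i$. Since $\sigma_i(x)$ and $x$ lie in the same block, at such points

$$u_i^0(t,\sigma_i(x))=Y_i(x,w(x/\delta))+o(1),\tag{22}$$

$$\big(\mathcal Tu^0+B_\sigma(u^0)\big)_i(t,\sigma_i(x))=R_i(x,w(x/\delta))+o(1).$$

All these functions are bounded. Also $Y$ and $R$ are piecewise continuous in $x$, and $w(x/\delta)$ is equidistributed on each block up to $O(\eta)$. It follows that

$$\|u^0(t)\|=\|Y\|+o(1),\qquad\|\mathcal Tu^0(t)+B_\sigma(u^0(t))\|=\|R\|+o(1).$$

Define the Lipschitz function

$$\Phi(v,f)=\inf_{\sigma\in\Sigma_\varepsilon}\|f+B_\sigma(v)\|-(C+\varepsilon)\|v\|\qquad\text{on }H\times H.$$

We have shown that $\Phi(u^0(t),\mathcal Tu^0(t))\le-c_0+o(1)$, where $c_0=(C+\varepsilon)\|Y\|-\|R\|>0$.

**Step 3: three small corrections.** Each correction will change $u(t)$ and $\mathcal Tu(t)$ by $o(1)$ in $H$.

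First, write $u_i^0=\sum_\omega Z_i(x,\omega)\mathbf 1_{\{w_i=\omega\}}(\xi_i)$. Replace each indicator function by a smooth $P$-periodic function at distance at most $\eta$ in $L^2(0,P)$. We obtain a Lipschitz function $u^1$. By (21), its boundary defect $h=u^1_{\rm in}-G(u^1_{\rm out})$ satisfies $|h|_*=o(1)$, and $h$ is Lipschitz and periodic.

Second, with $\chi_i$ as in Section 4, put

$$(\mathcal Eh)_i(t,x)=\chi_i(x)\,h_i\big(A_i^{-1}(\xi_i(t,x))\big).\tag{23}$$

This function has incoming trace $h$ and outgoing trace $0$, and $\|\mathcal Eh(t)\|+\|\mathcal T\mathcal Eh(t)\|\le c|h|_*$. So $u^2=u^1-\mathcal Eh$ satisfies (2) exactly. The formulas show that $t\mapsto u^2(t)$ and $t\mapsto\mathcal Tu^2(t)$ are Lipschitz with values in $H$.

Third, take orthonormal $\varphi_1,\varphi_2,\varphi_3\in C_c^\infty((0,L);\mathbb R^n)$, and let $f_j(t)=\langle u^2(t),\varphi_j\rangle$. An integration by parts shows that $f_j'$ is Lipschitz. By Whitney's theorem, smooth embeddings of a circle in $\mathbb R^3$ are dense among its $C^1$ maps [16, Chapter 2]. Choose such an embedding $\tilde f:\mathbb R/P\mathbb Z\to\mathbb R^3$ with $\|\tilde f-f\|_{C^1}\le\eta$, and set

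$$u=u^2+\sum_j(\tilde f_j-f_j)\varphi_j.$$

Now fix $\eta$ and $\delta$ small enough. The function $u$ is Lipschitz and periodic, satisfies (2), and

$$\Phi(u(t),\mathcal Tu(t))<0\quad\text{for all }t.\tag{24}$$

In particular $u(t)\neq0$. The map $t\mapsto\mathcal Tu(t)$ is still Lipschitz. As $\langle u(t),\varphi_j\rangle=\tilde f_j(t)$, the map $t\mapsto u(t)$ is bi-Lipschitz from $\mathbb R/P\mathbb Z$ onto a compact set $\mathcal O\subset H$.

**Step 4: an autonomous system.** The $a_i(t)$ are Lipschitz functions of $u(t)\in\mathcal O$. Extend them to Lipschitz functions on $H$ with the same bounds, and set $\tilde\Lambda(v)=\operatorname{diag}(a_i(v)\Lambda_i)$. Since $a_i=1+O(\eta)$, item 1 of Definition 2.1 holds.

By (24) and compactness, there are open balls $O_1,\dots,O_N$ covering $\mathcal O$, and $\sigma^1,\dots,\sigma^N\in\Sigma_\varepsilon$, such that

$$\|\mathcal Tu(t)+B_{\sigma^k}(u(t))\|\le(C+\varepsilon)\|u(t)\|\quad\text{whenever }u(t)\in O_k.$$

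Let $p_0,\dots,p_N$ be the functions $\min(1,\operatorname{dist}(\cdot,\mathcal O))$ and $\operatorname{dist}(\cdot,H\setminus O_k)$, divided by their sum, which is bounded away from $0$. With $\sigma^0$ the identity, set $b(v)=\sum_kp_k(v)B_{\sigma^k}(v)$. This map is Lipschitz, because the $p_k$ are Lipschitz and $p_0=1$ outside a bounded set.

On $\mathcal O$, where $p_0=0$, define $g(u(t))=-\mathcal Tu(t)-b(u(t))$. This map is Lipschitz, and $\|g(v)\|\le(C+\varepsilon)\|v\|$ on $\mathcal O$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space to a Hilbert space has a Lipschitz extension to the whole space [6, Chapter 1]. Extend $g$, then project $g(v)$ on the ball of center $0$ and radius $(C+\varepsilon)\|v\|$. The result is still Lipschitz and is unchanged on $\mathcal O$.

With $\tilde B=b+g$, system (4) belongs to $\mathcal S(C,\varepsilon)$ and $u$ is one of its solutions. ∎

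## 6. Adapting the proof in the linear case

*Proof of Theorem 2.3.* For $V_i=q_i(x)s^2$, conditions (5) and (6) say that (7) and (8) are positive definite. It is therefore enough to make a given $\mathcal V$ quadratic.

By linearity, the densities $e^{-2\nu}V_i(x,\pm e^\nu s)$ satisfy (5)–(6) with the same $\kappa$. These conditions are convex in $V$, so they also hold for

$$V_i^N(x,s)=\frac1{4N}\sum_\pm\int_{-N}^Ne^{-2\nu}V_i(x,\pm e^\nu s)\,d\nu.$$

By regularity and the Arzelà–Ascoli theorem, along a subsequence each $V_i^N(\cdot,1)$ converges in $C^1$ to some $q_i$. For fixed $s\neq0$, a translation of $\nu$ by $\log|s|$ shows that $V_i^N\to q_is^2$ and $\partial_xV_i^N\to q_i's^2$. Moreover

$$s\,\partial_sV_i^N-2V_i^N=\frac1{4N}\sum_\pm\big[e^{-2\nu}V_i(x,\pm e^\nu s)\big]_{\nu=-N}^{\nu=N}\longrightarrow0.$$

Hence the densities $q_is^2$ satisfy (5)–(6). If $V_i\ge\kappa s^2$, then $q_i\ge\kappa$. ∎

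*Proof of Theorem 2.4.* Let $C^*$ be the threshold of the system with $F=0$. We first show that Proposition 5.2 remains true with (9) in place of (2).

Replace $\Omega$ by $\Omega\times\{\pm1\}$, with profiles $\pm Z$ and permutations acting on the first factor. By linearity this preserves $\|Y\|$, $\|R\|$ and $e=0$, and now $\sum_\omega Y(x,\omega)=0$. By (22) and the equidistribution of $w$, we have $\langle u^0(t),\varphi\rangle=o(1)$ for every continuous $\varphi$, and then for every $\varphi\in H$ by density. Hence the defect

$$h=u^1_{\rm in}-Ku^1_{\rm out}-Fu^1$$

is Lipschitz and periodic, and satisfies $|h|_*=o(1)$.

In (23), take for $\chi_i$ a piecewise affine function with values in $[0,1]$, equal to $1$ at $x_i^-$ and supported in a thin layer next to it. The $L^2$ norm of the integral kernel of $F$ on these layers tends to $0$ with their width. We can therefore fix the width, independently of $\eta$ and $\delta$, so that $F\mathcal E$ has norm at most $\frac12$ both for $|\cdot|_*$ and for the $W^{1,\infty}$ norm.

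The equation $\tilde h=h+F\mathcal E\tilde h$ then has a Lipschitz periodic solution with $|\tilde h|_*=o(1)$, and $u^2=u^1-\mathcal E\tilde h$ satisfies (9). Choose the $\varphi_j$ such that $F\varphi_j=0$. The rest of the construction is unchanged.

The assumption of the theorem thus implies $C<C^*$. Proposition 4.1 and the averaging above give a diagonal $Q$ for which (7) and (8) are positive definite. It remains to check its sign. Lemma 3.1 with $d_2=Fu$ shows that along the solutions of (1), (9), the functional $\mathcal V(u)=\int u^\top Qu\,dx$ satisfies

$$\mathcal V(u(T))\le\mathcal V(u(0))+c\int_0^T|Fu(t)|^2dt.$$

Take initial data of norm $1$, carried by the $i$-th component and concentrating at a point $x$. They converge weakly to $0$, so by linearity $Fu(t)\to0$ for each $t$, boundedly on $[0,T]$. Exponential stability, with rate $\gamma$, then gives $q_i(x)\ge-ce^{-2\gamma T}$. As $T$ is arbitrary, $q_i\ge0$. We finally replace $Q$ by $Q+\delta I$ with $\delta>0$ small. ∎

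## 7. Examples

### 7.1. The critical length

Consider the system of [4, Section 5.6]:

$$\partial_tu_1+\partial_xu_1+cu_2=0,\qquad\partial_tu_2-\partial_xu_2+cu_1=0.$$

For $C=0$, the matrix (7) is positive definite when $q_1'<0<q_2'$ and $-q_1'q_2'>c^2(q_1+q_2)^2$. The positive function $f=\sqrt{q_2/q_1}$ then satisfies

$$\frac{f'}f=\frac12\Big(\frac{q_2'}{q_2}-\frac{q_1'}{q_1}\Big)\ge\sqrt{\frac{-q_1'q_2'}{q_1q_2}}>|c|\Big(f+\frac1f\Big).$$

So $(\arctan f)'>|c|$, which forces $|c|L<\pi/2$, as in [3].

Backstepping stabilizes this system for every $L$ [9]. Theorem 2.4 shows that the length $\pi/(2|c|)$ nevertheless has a dynamical meaning. If $|c|L\ge\pi/2$, then for every exponentially stabilizing feedback (9) and every $\varepsilon$, some closed-loop system of $\mathcal S(0,\varepsilon)$ has a nonzero periodic solution.

### 7.2. Quadratic densities do not suffice for nonlinear systems

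Let $n=1$, $\Lambda=1$, $B=0$ and $G(y)=-2\max(y,0)$. A density $q(x)s^2$ with $q>0$ would need $q'<0$ and $4q(0)<q(L)$, which is impossible. On the other hand,

$$V(x,s)=e^{-\mu x}\big(8\max(s,0)^2+\min(s,0)^2\big),\qquad0<\mu L<\log2,$$

defines a basic Lyapunov function with margin $0$.

### 7.3. Semilinear stability does not imply quasilinear stability

Let $n=2$ and $B=0$. On $\{1,2,3\}$ take the transpositions $\alpha_1=(1\,2)$ and $\alpha_2=(2\,3)$. The points $X_\omega=(\alpha_1\omega,\alpha_2\omega)$ are $(2,1)$, $(1,3)$ and $(3,2)$. Set

$$G(y)=\sum_{\omega=1}^3\max\big(0,1-10|y-(\omega,\omega)|_\infty\big)X_\omega.$$

*For every $\Lambda$, the solutions of (1)–(2) vanish in a fixed finite time.* Let $T_1,T_2$ be the crossing times and $T=\max(T_1,T_2)$. For $t>T$, the function $h=u_{\rm in}$ satisfies $h(t)=G(h_1(t-T_1),h_2(t-T_2))$. Call $t>T$ *active* if $h(t)\ne0$. The argument of $G$ is then within $1/10$ of a point $(\omega(t),\omega(t))$.

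If some $t>5T$ is active, so are all the times $t-jT_1-kT_2$ with $0\le j,k\le2$. Suppose that $\tau$, $\tau+T_1$ and $\tau+T_2$ are active. Then $h(\tau)$ is a multiple of $X_{\omega(\tau)}$, and lies within $1/10$ of the integer point $(\omega(\tau+T_1),\omega(\tau+T_2))$. The determinant of this point with $X_{\omega(\tau)}$ is an integer of modulus at most $1/2$, so it vanishes. The only multiple of $X_\omega$ in $\{1,2,3\}^2$ is $X_\omega$. Hence $\omega(\tau+T_i)=\alpha_i\omega(\tau)$.

Apply this at $\tau=t-2T_1-2T_2$, at $\tau+T_1$ and at $\tau+T_2$. We get $\alpha_1\alpha_2\omega(\tau)=\alpha_2\alpha_1\omega(\tau)$, which holds for no element of $\{1,2,3\}$. Thus $u(t)=0$ for $t\ge6T$, and the system is globally exponentially stable.

*Yet $C^*=0$.* The ensemble $\Omega=\{1,2,3\}$, $Z_i(x,\omega)=\alpha_i\omega$, $\pi_i=\mathrm{id}$, $\beta_i=\alpha_i^{-1}$ has $R=0$ and $e=0$. So no basic Lyapunov function exists. By Proposition 5.2, an arbitrarily weak dependence of the speeds on the state, together with a source of arbitrarily small gain, can sustain a periodic solution.

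## 8. Conclusion and perspective

For Lipschitz hyperbolic systems, the interior and boundary conditions of basic Lyapunov functions describe exactly the global $L^2$ stability, and the ISS, that persist under the perturbations of Definition 2.1. For linear systems, bounded linear state feedback cannot avoid them.

Two questions remain. Our destabilizing perturbations are small in size and in gain, but their Lipschitz constants may be large, and we do not know the exact criterion when these constants are restricted too. We also do not know the exact criterion for a nondiagonal nonlinear source when the speeds may vary but displacements are excluded.

## Appendix. Existence of solutions

Fix $T>0$. Let $\mathcal K$ be the set of diagonal $\lambda\in L^\infty((0,T)\times(0,L))$ with $|\lambda_i-\Lambda_i|\le\varepsilon$ and $|\partial_x(\lambda_i-\Lambda_i)|\le\varepsilon$. It is convex, and it is compact and metrizable for the weak-$*$ topology.

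For $\lambda\in\mathcal K$, the characteristic flows are uniformly bi-Lipschitz and transversal to the boundary. Integration along them solves

$$\partial_tu+\lambda\partial_xu=f,\qquad u(0)=u_0,\qquad u_{\rm in}=h,$$

and a change of variables gives, uniformly on $\mathcal K$,

$$\|u\|_{C^0([0,T];H)}+\|u_{\rm out}\|_{L^2(0,T)}\le c\big(\|u_0\|+\|h\|_{L^2(0,T)}+\|f\|_{L^1(0,T;H)}\big).\tag{A.1}$$

For smooth compactly supported data, $u$ is Lipschitz. For a regular $\mathcal V$ we then have

$$\big[\mathcal V(u)\big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\Big(-\sum_i[\lambda_iV_i]_0^L+\int_0^L\Big(\sum_i\partial_x(\lambda_iV_i)+\nabla V\cdot f\Big)dx\Big)dt,\tag{A.2}$$

where $\partial_x$ is taken at fixed $s$ and the result is evaluated at $s=u_i(t,x)$. By (A.1) and density, (A.2) holds for all data.

A *solution* of (10) is a function $u\in C^0([0,\infty);H)$ which, for every $T$, solves this linear problem with $\lambda=\tilde\Lambda(u(t))$, $f=-\tilde B(u(t))-d_1$ and $h=G(u_{\rm out})+d_2$. Solutions of (4), (2) correspond to $d_1=d_2=0$. For (9), one takes $h=Ku_{\rm out}+Fu$.

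*Proof of Theorem 2.1.* We include the disturbances. Take $T$ smaller than every crossing time, so that $u_{\rm out}$ depends only on $u_0$, $f$ and $\lambda$. For $\lambda\in\mathcal K$ and $v\in C^0([0,T];H)$, put $f=-\tilde B(v)-d_1$, compute $u_{\rm out}$, and set $h=G(u_{\rm out})+d_2$. Let $\Psi_\lambda(v)$ be the resulting solution. By (A.1), $\Psi_\lambda$ is a contraction for small $T$, uniformly in $\lambda$ and in the data. This remains true if a term $Fv$ is added to $h$. Let $u^\lambda$ be its fixed point. This settles the case where the speeds do not depend on the state.

Suppose that $\lambda^k\to\lambda$ weakly-$*$ in $\mathcal K$. As the $\lambda^k$ are uniformly Lipschitz in $x$, their time integrals along any fixed characteristic converge. By Gronwall's lemma the flows converge uniformly. The linear solutions and their traces therefore converge for smooth compactly supported data, and for all data by (A.1). So $\Psi_{\lambda^k}(v)\to\Psi_\lambda(v)$ for every $v$, and $u^{\lambda^k}\to u^\lambda$.

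Consequently $\lambda\mapsto\tilde\Lambda(u^\lambda)$ is a continuous map of $\mathcal K$ into itself. By the Schauder–Tychonoff theorem [13] it has a fixed point, which gives a solution on $[0,T]$. Since $T$ does not depend on the data, the construction can be iterated. ∎
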